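# Linear Tape Scheduling When Reading Is Slower Than Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

A tape drive can wind past a file faster than it can read it. The polynomial algorithms that minimize the average service time on a linear tape ignore this difference, and rely on reading every pending file that the head passes in the reading direction. With two speeds, it may pay to leave such a file for later. We ask what this choice does to the complexity of the problem.

We answer this question for every fixed rational speed ratio larger than one. For a list of $n$ requests, we compute an optimal schedule with $n^{O(\log n)}$ arithmetic operations, for any file sizes and U-turn penalty. When all numbers are written in unary, we prove that the decision problem is complete for $\mathrm{NSC}^2$, the class of problems solvable nondeterministically in polynomial time and log-squared space. The hard instances need no U-turn penalty, but have many requests per file. Consequently, unless 3-SAT on $M$ variables can be solved in time $2^{O(\sqrt M)}$, the two-speed problem is neither polynomial nor NP-hard.

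## 1 Introduction

Magnetic tapes hold a large share of the world's archived data. Access to a tape is sequential, so the waiting time of its users depends heavily on the order in which their requests are served. The Linear Tape Scheduling Problem (LTSP) isolates this ordering decision. Files lie on a single track and are read from left to right, the head starts at the right end, and the sum of the service times is to be minimized.

Honoré, Simon and Suter [9] solved LTSP in polynomial time, even when each reversal of the tape incurs a penalty. Their dynamic program rests on a structural property: some optimal schedule consists of detours that are pairwise nested or disjoint. Their model uses one speed for reading and seeking. In their conclusion, they observe that the dynamic program can handle two speeds if each file is read on its first left-to-right traversal, and that this restriction loses optimality on some inputs.

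In this paper, we remove the restriction and ask how hard the problem becomes. Reading a file takes $1+\delta$ times as long as seeking over it, and we call the resulting problem $\delta$-LTSP. One would expect either a larger polynomial dynamic program or an NP-hardness proof. We show that both are unlikely to exist, however small the constant $\delta>0$ is.

First, we solve $\delta$-LTSP exactly with $n^{O((1+\delta)\log n)}$ arithmetic operations, where $n$ is the number of requests (Theorem 1). Optimal schedules no longer consist of nested detours. We prove instead that they return only logarithmically often to any well-separated group of files.

Second, for each fixed rational $\delta>0$, we prove that the decision version with unary numbers is $\mathrm{NSC}^2$-complete under logarithmic-space reductions (Theorem 2). This statement needs no complexity hypothesis. It implies that replacing the exponent $O(\log n)$ by $o(\log n)$ would solve 3-SAT on $M$ variables in time $2^{o(M)}$, and that a polynomial algorithm would solve it in time $2^{O(\sqrt M)}$ (Corollary 1).

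Section 2 discusses earlier work and Section 3 fixes the model. The algorithm is given in Section 4 and the hardness result in Section 5.

## 2 Related work

LTSP was introduced by Cardonha and Villa Real [6, 7], who gave 3-approximations. It was solved exactly in [9] and, independently for one request per file, by Cardonha, Cire and Villa Real [8]. The latter also give a fully polynomial-time approximation scheme (FPTAS) for weighted files. All these results assume a single speed. For two speeds, we know of no earlier hardness result and no earlier subexponential exact algorithm.

The closest routing problem is the Traveling Repairperson Problem on a line. It is polynomial without processing times [1]. The case of arbitrary processing times goes back to Tsitsiklis [17] and is reported as open in [8, 9]. We do not address that case. In $\delta$-LTSP, the extra time spent on a file is proportional to the length of tape it occupies, and our algorithm depends on this.

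Arora and Karakostas [3] obtain quasi-polynomial approximation schemes for latency problems. They cut a tour into logarithmically many phases and record how these cross the boundary of each region. Sitters [13] made such schemes polynomial on trees and in the plane. Our table records boundary information in the same spirit, but our logarithmic bound holds for exactly optimal schedules. Its proof starts from Smith's ratio rule [14].

Some natural problems, such as computing the VC dimension, are known to be complete for classes defined by $O(\log^2 n)$ nondeterministic bits [12]. The class $\mathrm{NSC}^2$ limits the space instead, and allows polynomially many guesses. Its standard complete problems are NP-complete problems restricted to inputs of bandwidth or pathwidth $O(\log^2 n)$ [2, 11]. In $\delta$-LTSP no width is imposed on the input: the bound comes from optimality.

Our reduction borrows several ideas. Machines are simulated by alternating block updates, as in [16]. The intermediate problem is a relative of Grid Tiling [10] and of the chained problems of [4]. Making sizes proportional to weights, so that the total completion time becomes a sum of squares, is a classical device in scheduling [5].

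## 3 Model and Problem Descriptions

We keep the notation of [9]. The tape has length $m$. A file $f$ occupies an interval $[\ell(f),r(f)]$ with integer endpoints and size $s(f)=r(f)-\ell(f)>0$. Files have disjoint interiors, and $f<g$ means that $f$ lies on the left of $g$. The input lists $n\ge2$ requests, of which $x(f)$ concern $f$. We call $x(f)$ the *weight* of $f$. Unrequested files only act as gaps, so from now on "file" means "requested file".

The head starts at the right end, heading left. It seeks at unit speed and pays a time $U\ge 0$ for each U-turn. It reads a file $f$ in one uninterrupted left-to-right traversal, which takes time $(1+\delta)s(f)$. The service time $t(f)$ is the end of this traversal, and the cost to minimize is $\sum_f x(f)\,t(f)$. The case $\delta=0$ is the problem of [9].

If $g$ is read right after $f$, then $t(g)-t(f)$ is at least
$$
D(f,g)=(1+\delta)s(g)+\begin{cases}\ell(g)-r(f)&\text{if } f<g,\\ r(f)-\ell(g)+2U&\text{if } g<f.\end{cases}
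$$
If $g$ is read first, then $t(g)$ is at least $D_0(g)=m-\ell(g)+U+(1+\delta)s(g)$. Moving directly from each file to the next attains these bounds. A *schedule* is therefore an ordering of the files, executed by direct moves, and no trajectory costs less than an optimal schedule. Note that a direct move traverses each file either entirely or not at all.

The *unary decision version* asks whether the optimal cost is at most a given integer, all numbers being written in unary. A language belongs to $\mathrm{NSC}^2$ if a nondeterministic Turing machine accepts it in time $L^{O(1)}$ and, simultaneously, in work space $O(\log^2L)$, where $L$ is the input length. Logarithms are in base 2.

## 4 Algorithm

### 4.1 Preliminaries

A small example shows what changes with two speeds. Let $\delta=1$ and $U=0$. Take files $a=[0,1]$, $b=[1,2]$ and $c=[2,3]$ of weights $100$, $1$ and $10$ on a tape of length 3. The order $(a,c,b)$ costs $592$, the order $(a,b,c)$ costs $597$, and every other order costs more than $800$. The optimal head thus passes over $b$ without reading it, and turns back after having served the leftmost file. No list of detours in the sense of [9] describes this schedule.

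We therefore decompose the tape in a way that does not depend on the schedule. A *cut* is a pair $a<b$ of neighboring files, and its *width* is $r(b)-\ell(a)$. A set $I$ of consecutive files is bounded by at most two cuts. Its *extent* is the length of the shortest interval containing its files. For $\beta\ge1$, we say that $I$ is *$\beta$-separated* if its extent is at most $\beta$ times the width of each cut that bounds it.

Split the set of all files at a widest cut, and continue recursively on both sides down to single files. We call the sets obtained *clusters*. They form a binary tree with fewer than $2n$ nodes, the Cartesian tree [18] of the widths.

Every cluster is $n$-separated. This is clear for a single file. The extent of a larger cluster is at most the sum of the widths of its inner cuts, and none of these is wider than a bounding cut.

A *run* of $I$ in a schedule is a maximal sequence of consecutively read files that all belong to $I$. We will prove that, in an optimal schedule, a $\beta$-separated set has at most
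$$
K(\beta)=7+6\log\big(\beta\,(1+\delta)\,n^{4+2\delta}\big)
$$
runs.

### 4.2 Algorithm

In a schedule, let $p(f)$ be the number of requests pending just before $f$ is served. The *slots* $(p(f)-x(f),\,p(f)]$ partition $(0,n]$. Conversely, any pairwise disjoint slots of these lengths in $(0,n]$ define a schedule. In it, $g$ directly follows $f$ exactly when $p(g)=p(f)-x(f)$.

A *placement* of a set $I$ gives its files pairwise disjoint slots in $(0,n]$ with integer endpoints. Its cost is the sum of

- $p(g)\,D(f,g)$ for all $f,g\in I$ with $p(g)=p(f)-x(f)$, and
- $n\,D_0(g)$ if some $g\in I$ has $p(g)=n$.

When $I$ contains all the files, this is the cost of the corresponding schedule.

The runs of a placement are its maximal chains of adjacent slots. Its *profile* lists, for each run, the first file, the last file, and the subinterval of $(0,n]$ that the run covers.

Consider placements of two disjoint sets, with profiles $P_1$ and $P_2$. Their union is a placement if and only if the listed subintervals are disjoint. In that case, its profile $P_1\oplus P_2$ is obtained by merging adjacent runs. Its cost is the sum of the two costs and of one term $p(g)D(f,g)$ per merge. The total of these extra terms depends only on the profiles, and we denote it by $\mathit{join}(P_1,P_2)$.

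The table has a cell $T[I,P]$ for each cluster $I$ and each profile $P$ with at most $K(n)$ runs.

- If $I$ is a single file, then $P$ determines its slot, and $T[I,P]$ is the cost of that placement.
- Otherwise, let $I_1$ and $I_2$ be the children of $I$. With $\min\emptyset=+\infty$, we set
$$
T[I,P]=\min_{P_1\oplus P_2=P}\big(T[I_1,P_1]+T[I_2,P_2]+\mathit{join}(P_1,P_2)\big).
$$

The algorithm takes the smallest cell of the root and traces back the corresponding placement.

### 4.3 Proof of the algorithm

We need three structural results. The first says that files close on the tape are served close in time.

**Lemma 1.** *In an optimal schedule, the service times within a set $I$ of extent $d$ differ by at most $n\big((2+\delta)d+2U\big)$.*

*Proof.* Let $f$ and $g$ be the first and last files of $I$ to be read, with $f\ne g$, and let $\theta=(2+\delta)d+2U$. At time $t(f)$, insert a loop that reads $g$ and comes back to $r(f)$ heading right. It has two U-turns and lasts at most $\theta$. Replace the original reading of $g$ by a seek.

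Now $g$ is served by time $t(f)+\theta$, and every other file is delayed by at most $\theta$. Optimality gives $x(g)\,(t(g)-t(f)-\theta)\le(n-x(g))\,\theta$, so $t(g)-t(f)\le n\theta$. ∎

Fix a cut $a<b$. A *crossing* occurs whenever a file $f\le a$ is directly followed by a file $g\ge b$. Its time is the moment at which the head is at $r(a)$ on its way from $r(f)$ to $\ell(g)$. A *cycle* is the part of the trajectory between two successive crossings.

A cycle starts and ends at $r(a)$ heading right, and reads files on both sides of the cut. It therefore lasts at least $2(r(b)-\ell(a))+2U$. Cycles can be permuted without changing their durations.

Let $d_j$ be the duration of the $j$-th cycle and $w_j$ the number of requests it serves. We call $d_j/w_j$ its *ratio*. Swapping cycles $j$ and $j+1$ changes the cost by $w_jd_{j+1}-w_{j+1}d_j$, so the ratios are nondecreasing in an optimal schedule. The next lemma shows that they grow quickly unless many requests are served.

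**Lemma 2.** *In an optimal schedule, consider three successive cycles of a cut. Suppose that they serve $w$ requests in total and leave $W\ge2(1+\delta)w$ requests pending. Then the ratio of the third is at least twice the ratio of the first.*

*Proof.* Number the cycles 1, 2, 3. Select one that reaches farthest to the left and one that reaches farthest to the right. Let $h$ be a cycle that was not selected.

Let $s$ be the total size of the files read in cycle $h$, and let $e=d_h-\delta s$. A closed walk traverses each of these files in both directions, so $e\ge2s$. Hence $\delta s\le\delta e/2$ and $2d_h\le(2+\delta)e$.

Each file of cycle $h$ is traversed from left to right by a seek of a selected cycle. Read it during such a seek, and delete cycle $h$. The effects are as follows.

- The $W$ pending requests are served earlier by $d_h-\delta s=e$.
- The requests of the two other cycles are delayed by at most $\delta s\le\delta e/2$.
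- The $w_h$ requests of cycle $h$ are delayed by at most $d_1+d_2+d_3\le w\,d_3/w_3$.

By optimality,
$$
w_h\,w\,\frac{d_3}{w_3}\ \ge\ \Big(W-\frac{\delta w}{2}\Big)e\ \ge\ (2+\delta)\,w\,e\ \ge\ 2\,w\,d_h .
$$
Therefore $d_3/w_3\ge2d_h/w_h\ge2d_1/w_1$. ∎

**Lemma 3.** *In an optimal schedule, a $\beta$-separated set $I$ has at most $K(\beta)$ runs.*

*Proof.* Between two successive runs of $I$, some bounding cut has a crossing. Indeed, if the file that follows the earlier run lies on the right of $I$, the right cut is crossed at once. If it lies on the left, the left cut must be crossed before $I$ is served again. All these crossings occur in the time window between the first and last service times of $I$.

Let $d$ be the extent of $I$. Fix a bounding cut, and suppose that $q$ of its cycles lie in this window. By Lemma 1, their durations are between $2d/\beta+2U$ and $n((2+\delta)d+2U)$. Each serves between 1 and $n$ requests. Their ratios thus differ by a factor of at most $\beta(1+\delta)n^2$.

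Group these cycles into $\lfloor q/3\rfloor$ successive triples. At most $\log(\beta(1+\delta)n^2)$ triples double the ratio. By Lemma 2, every other triple divides the number of pending requests by more than
$$1+\frac1{2+2\delta}\ \ge\ 2^{1/(2+2\delta)}.$$
At least one request is pending at any crossing, so there are at most $(2+2\delta)\log n$ such triples.

Hence $\lfloor q/3\rfloor\le E$, where $E=\log(\beta(1+\delta)n^{4+2\delta})$. The cut has at most $q+1\le3E+3$ crossings in the window, and $I$ has at most $1+2(3E+3)=K(\beta)$ runs. ∎

**Theorem 1.** *For all $\delta\ge0$ and $U\ge0$, the algorithm solves $\delta$-LTSP on $n$ requests with $n^{O((1+\delta)\log n)}$ arithmetic operations.*

*Proof.* By induction on the tree, every finite cell $T[I,P]$ is the cost of a placement of $I$ with profile $P$. So the algorithm returns a valid schedule.

Now take an optimal schedule. By Lemma 3, its restriction to a cluster $I$ has a profile $P_I$ with at most $K(n)$ runs. By induction again, $T[I,P_I]$ is at most the cost of this restriction. At the root, this shows that the returned schedule is optimal.

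Each cluster has $n^{O(K(n))}$ pairs of child profiles to examine, and $K(n)=O((1+\delta)\log n)$. ∎

### 4.4 A variant using little space

When the tape has polynomial length, the tree can be replaced by a single scan.

**Lemma 4.** *For fixed rational $\delta\ge0$, the unary decision version of $\delta$-LTSP belongs to $\mathrm{NSC}^2$.*

*Proof.* For each $i$, the set of the $i$ leftmost files is $m$-separated. On an input of length $L$, it thus has at most $K(m)=O(\log L)$ runs in an optimal schedule.

Scan the files from left to right and guess the slot of each. Store only the profile and the cost of the current placement. Reject if two slots overlap or if there are more than $K(m)$ runs. Accept if the final cost is at most the threshold. Each run takes $O(\log L)$ bits, as does the cost, and the time is polynomial. ∎

## 5 Hardness

We now prove that the problem of Lemma 4 is complete for its class. Throughout this section, $\delta>0$ is a fixed rational number.

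A few heavy files force the head to sweep a central zone logarithmically many times. Each light file of the zone is tuned to be almost indifferent between two successive sweeps. The delays that the light files inflict on each other then form a quadratic function of these choices. We arrange for this function to reach a prescribed minimum exactly when the choices encode an accepting computation.

### 5.1 Preliminaries

An instance of the problem WALL has $k\ge2$ *lanes*, *layers* $0,\dots,H$, and an alphabet $\{0,\dots,N-1\}$ with $N\ge2$. There is a variable $\xi_{a,i}$ over this alphabet whenever $1\le a<k$, $1\le i<H$ and $a+i$ is even. It covers lanes $a$ and $a+1$ at layer $i$, like a brick in a wall.

Let $\eta_a(i)$ be the variable covering lane $a$ at layer $i$, or the constant 0 if there is none. We are given relations $R_{a,i}\subseteq\{0,\dots,N-1\}^2$. A solution is an assignment such that
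$$
(\eta_a(i-1),\eta_a(i))\in R_{a,i}\qquad\text{for all } 1\le a\le k,\ 1\le i\le H .
$$

**Lemma 5.** *Every language in $\mathrm{NSC}^2$ reduces in logarithmic space to WALL, with $k=O(\log L)$ and $N,H\le L^{O(1)}$ on inputs of length $L$.*

*Proof.* We may assume that the machine has one work tape and a single accepting configuration. Divide the work tape into blocks $2,\dots,k-1$ of $\lceil\log L\rceil$ cells, and add two blocks 1 and $k$ with no cells. The *content* of a block consists of its symbols. If the work head is in the block, the content also includes the state and the positions of both heads.

A *gate* on two adjacent blocks specifies their old and new contents. Either nothing changes, or the machine performs one legal step with its work head staying within these blocks. A gate takes $O(\log L)$ bits, so it can be coded by a number below some $N=L^{O(1)}$. Let $H-1$ be twice the time bound of the machine.

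The relation $R_{a,i}$ requires that its variables code gates, and that the new content of block $a$ at layer $i-1$ equal its old content at layer $i$. A missing variable stands for the initial content at layer 0 and for the accepting content at layer $H$. Elsewhere, variables are missing only in lanes 1 and $k$, where they stand for the empty content. These relations are computable in logarithmic space.

In a solution, each layer either preserves the configuration or advances it by one step, so the machine accepts. Conversely, any step can be performed by a gate in one of two successive layers. Hence an accepting computation yields a solution. ∎

### 5.2 Construction

Fix an instance of WALL and let $\Lambda=2^kNH$. The tape depends on a large integer $z$. We write $O^*(z^c)$ for a quantity of absolute value at most $\Lambda^Cz^c$, and $\Omega^*(z^c)$ for a quantity at least $\Lambda^{-C}z^c$, where $C$ depends only on $\delta$. We make finitely many comparisons between such bounds, and all of them hold once $z$ exceeds a fixed power of $\Lambda$.

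We set $U=0$. Until the last step, we allow rational sizes and place the origin inside the tape.

**Anchors.** There are $2k+1$ heavy files $A_0,\dots,A_{2k}$, called *anchors*. The anchor $A_j$ occupies $[2^jz^5,\,2^{j+1}z^5]$ if $j$ is odd, and $[-2^{j+1}z^5,\,-2^jz^5]$ if $j$ is even. The tape extends from $\ell(A_{2k})$ to $r(A_{2k-1})=4^kz^5$.

Suppose that the anchors are read in the order $A_0,\dots,A_{2k}$. *Pass $j$* is the period between the readings of $A_{j-1}$ and $A_j$. Pass 0 precedes $A_0$, and pass $2k+1$ follows $A_{2k}$. Odd passes go to the right and even passes go to the left. We set
$$
(\sigma_j,\kappa_j)=(+1,\ \delta)\ \text{ for odd } j,\qquad(\sigma_j,\kappa_j)=(-1,\ 2+\delta)\ \text{ for even } j .
$$
Reading a file of size $s$ on the way lengthens pass $j$ by $\kappa_js$.

Let $\tau_j$ be the time at which pass $j$ meets the origin when only anchors are read, the head continuing to the right after $A_{2k}$. Then $\tau_{j+1}-\tau_j=(4+\delta)2^jz^5$.

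Fix an integer $Q\ge(2+\delta)(6+2\delta)/\delta^2$, so that $Q\ge3$. Define
$$
V_0=4^kz^5,\qquad V_j=Q^{-j}z^5\quad(1\le j\le2k),\qquad V_{2k+1}=0 .
$$
Let $W_j=V_j/\kappa_j$, and give $A_j$ the weight $W_j-W_{j+1}$. Thus $W_j$ anchor requests are pending during pass $j$. The choice of $Q$ ensures
$$
x(A_0)\ge4^k\,\frac{6+\delta}{\delta}\,W_1,\qquad x(A_j)\ge\frac{6+\delta}{\delta}\,W_{j+1}\quad(j\ge1). \tag{1}
$$

**Constants.** For $0\le j\le2k$, let
$$
\Delta_j=V_j-V_{j+1},\qquad\rho_j=\frac{\tau_{j+1}-\tau_j}{\Delta_j}.
$$
Intuitively, a file near the origin with size-to-weight ratio $\rho_j$ is indifferent between passes $j$ and $j+1$. The numbers $\rho_j$ do not depend on $z$. Since $\Delta_j$ is nonincreasing, $\rho_{j+1}\ge2\rho_j$ for all $j<2k$. Moreover, $\rho_{j+1}=2Q\rho_j$ for $1\le j\le2k-2$.

For $1\le a\le k$, let
$$
\gamma_a=\frac{2z^5}{\Delta_{2a-1}}=\frac{2Q^{2a}}{Q-1},\qquad X_a=\Big(\frac{2\delta}{(2+\delta)Q}\Big)^a,\qquad\alpha_a=\gamma_aX_a^2 .
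$$
For $a<k$, define $Y_a$ by the first of the two identities
$$
(2+\delta)(\rho_{2a}-\rho_{2a-1})X_aY_a=2\alpha_a,\qquad\delta(\rho_{2a+1}-\rho_{2a})X_{a+1}Y_a=2\alpha_{a+1}. \tag{2}
$$
The second follows by multiplying both sides of the first by $(2\delta/(2+\delta))^2$. All of $\rho_j,\gamma_a,X_a,Y_a,\alpha_a$ are both $O^*(1)$ and $\Omega^*(1)$.

**Light files.** Let $\mu_i=1$ for even $i$ and $\mu_i=N$ for odd $i$. Each layer $i\in\{1,\dots,H\}$ is represented by a group of files called *station $i$*. Each of these *light* files has a *class* between 1 and $2k-1$. Station $i$ contains the following files.

- For each lane $a$ and each $(u,v)\in R_{a,i}$, there is a *choice file* $f$ of class $2a-1$. Its weight is $z^2X_a\,\omega(f)$, where $\omega(f)=4N^2+\mu_iv-\mu_{i-1}u$.
- For each variable $\xi_{a,i}$, there are $N-1$ *link files* of class $2a$, each of weight $zY_a\mu_i$.

Their left ends are $iz^4,\ iz^4+z^3,\ iz^4+2z^3,\dots$, with the choice files first. There are $O^*(1)$ light files in all, of total weight $O^*(z^2)$.

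For a light file $f$ of class $c$, we set
$$
\rho(f)=\rho_c-\frac{2\sigma_c\,\ell(f)}{\Delta_c},\qquad s(f)=\rho(f)\,x(f)-\frac{\lambda(f)}{\Delta_c}. \tag{3}
$$
The corrections $\lambda(f)$ are chosen in Lemma 7. Until then, we only use that $\lambda(f)=O^*(z^4)$.

Both $\rho(f)$ and $s(f)/x(f)$ equal $\rho_c+O^*(1/z)$. Sizes are therefore $\Omega^*(z)$ and $O^*(z^2)$. For large $z$, the light files lie in $(0,z^5)$ and are at least $z^3/2$ apart.

### 5.3 Proof of the reduction

We call a schedule *regular* if it satisfies three conditions:

1. the anchors are read in the order $A_0,\dots,A_{2k}$;
2. each light file of class $c$ is read in pass $c$ or pass $c+1$;
3. odd passes read their light files from the leftmost to the rightmost, and even passes in the opposite order.

**Lemma 6.** *Every optimal schedule is regular.*

*Proof.* We begin with the anchors. Suppose that the first $j$ anchors read are $A_0,\dots,A_{j-1}$ and that the next is $A_{j'}$ with $j'>j$. At time $t(A_{j-1})$, or at time 0 if $j=0$, insert a round trip that reads $A_j$. Replace its original reading by a seek.

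The service time of $A_j$ decreases by at least $\delta s(A_{j'})\ge2\delta\,2^jz^5$. The round trip lasts at most $(6+\delta)2^jz^5$ if $j\ge1$, and at most $(6+\delta)4^kz^5$ if $j=0$. It delays fewer than $2W_{j+1}$ requests, since $j<2k$ and the light files weigh less than $W_{2k}$ in total. By (1), the cost strictly decreases. This proves condition 1.

Now consider any schedule satisfying condition 1, and let $j(f)$ be the pass that reads the light file $f$. For $j\le2k$, the light files lengthen pass $j$ by
$$\sum_{f:\,j(f)=j}\kappa_js(f)+e_j,$$
where $e_j\ge0$ is twice the distance covered by seeks against the direction of the pass. If the pass satisfies condition 3, then $e_j=0$. Otherwise $e_j\ge z^3$. This lengthening delays $W_j$ anchor requests. Moreover, a light file $f$ read in pass $j$ has $t(f)\ge\tau_j+\sigma_j\ell(f)+(1+\delta)s(f)$.

Define
$$
F_f(j)=x(f)\big(\tau_j+\sigma_j\ell(f)\big)+s(f)V_j .
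$$
Let $B_0$ be the cost of reading the anchors alone, plus $\sum_f(1+\delta)s(f)x(f)$. Here and below, sums over files range over the light files. We have shown that
$$
\mathit{cost}\ \ge\ B_0+\sum_fF_f(j(f))+W_{2k}\sum_{j\le2k}e_j. \tag{4}
$$
For a regular schedule, the same count is exact once we add the delays between light files:
$$
\mathit{cost}=B_0+\sum_fF_f(j(f))+\sum_{g\text{ read before }f}\kappa_{j(g)}\,s(g)\,x(f). \tag{5}
$$
The last sum is $O^*(z^4)$.

For $f$ of class $c$, we have
$$
F_f(j+1)-F_f(j)=x(f)\Delta_j\Big(\rho_j-\frac{2\sigma_j\ell(f)}{\Delta_j}-\frac{s(f)}{x(f)}\Big)=x(f)\Delta_j\big(\rho_j-\rho_c+O^*(1/z)\big). \tag{6}
$$
This difference is negative for $j<c$ and positive for $j>c$. In both cases its absolute value is $\Omega^*(z^6)$.

Compare the given schedule with the regular one in which each file violating condition 2 moves to the nearer of its two allowed passes, and the other files keep their passes. If condition 2 or 3 fails, then by (4), (5) and (6) this change saves at least $\Omega^*(z^6)-O^*(z^4)>0$. ∎

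A regular schedule is described by a 0/1 vector $y$, where a file $f$ of class $c$ is read in pass $c+y_f$. We interpret $y$ as follows. Let $y_{a,i,1},\dots,y_{a,i,N-1}$ be the entries of the link files of a variable, and set $\xi_{a,i}=\sum_hy_{a,i,h}$. This also defines the values $\eta_a(i)$. Let $Z_a(i)$ be the sum of $\omega(f)\,y_f$ over the choice files of lane $a$ in stations $1,\dots,i$.

Set $\alpha_{a,i}=\alpha_a$ for $i<H$, and $\alpha_{a,H}=X_a^2(z\rho_{2a-1}-H\gamma_a)$, which is at least $\alpha_a$ for large $z$. The function we want the cost to follow is
$$
\begin{aligned}
\Phi(y)={}&\sum_{a=1}^k\sum_{i=1}^H\alpha_{a,i}\big(Z_a(i)-4N^2i-\mu_i\eta_a(i)\big)^2\\
&+\sum_{\text{variables }\xi_{a,i}}(\alpha_a+\alpha_{a+1})\,\mu_i^2\Big(\sum_{h=1}^{N-1}(2h-1)\,y_{a,i,h}-\xi_{a,i}^2\Big).
\end{aligned}
$$

**Lemma 7.** *There are corrections $\lambda(f)=O^*(z^4)$ and a number $B$ such that every regular schedule $y$ costs $B+z^3\Phi(y)+O^*(z^2)$.*

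*Proof.* By (3) and (6), $F_f(c+1)-F_f(c)=\lambda(f)$ for $f$ of class $c$. Also, $s(g)=\rho(g)x(g)+O^*(1/z)$. So (5) becomes
$$
\mathit{cost}=B_1+\sum_f\lambda(f)\,y_f+G(y)+O^*(z),\qquad G(y)=\sum_{g\text{ read before }f}\kappa_{j(g)}\,\rho(g)\,x(g)\,x(f),
$$
where $B_1$ does not depend on $y$.

The contribution of a pair $\{f,g\}$ to $G$ depends only on $y_f$ and $y_g$. We may thus write both $G$ and $z^3\Phi$ as multilinear polynomials of degree at most 2. Their coefficients are $O^*(z^4)$ and do not depend on the corrections. Let $\lambda(f)$ be the coefficient of $y_f$ in $z^3\Phi-G$. The constant terms are absorbed in $B$. It remains to show that each coefficient of $y_fy_g$ is the same in $G$ and $z^3\Phi$, up to $O^*(z^2)$.

If both files are links, their coefficient in $G$ is $O^*(z^2)$. It is zero in $\Phi$, because the terms in $\xi_{a,i}^2$ cancel.

Now consider pairs that contain a choice file. Their reading order depends on $y$ in exactly three cases. In each of them, a choice file $f$ lies on the left of the other file $g$. The table gives the contribution of the pair to $G$, divided by $x(f)x(g)$, for each value of $(y_f,y_g)$.

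| Classes of $f$, $g$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | Coefficient of $y_fy_g$ |
|---|---|---|---|---|---|
| $2a-1$, $2a-1$ | $\delta\rho(f)$ | $\delta\rho(f)$ | $\delta\rho(g)$ | $(2+\delta)\rho(g)$ | $2\rho(g)$ |
| $2a-1$, $2a$ | $\delta\rho(f)$ | $\delta\rho(f)$ | $(2+\delta)\rho(g)$ | $(2+\delta)\rho(f)$ | $-(2+\delta)(\rho(g)-\rho(f))$ |
| $2a+1$, $2a$ | $(2+\delta)\rho(g)$ | $\delta\rho(f)$ | $(2+\delta)\rho(g)$ | $\delta\rho(g)$ | $-\delta(\rho(f)-\rho(g))$ |

Let $i$ be the station of $g$. We check the rows in turn.

- In the first row, $\ell(g)=iz^4+O^*(z^3)$, so $\rho(g)=\rho_{2a-1}-i\gamma_a/z+O^*(z^{-2})$. The coefficient in $G$ is therefore
$$2z^3\omega(f)\omega(g)X_a^2(z\rho_{2a-1}-i\gamma_a)+O^*(z^2).$$
The coefficient in $\Phi$ is $2\omega(f)\omega(g)\sum_{i'=i}^H\alpha_{a,i'}$, and this last sum equals $X_a^2(z\rho_{2a-1}-i\gamma_a)$.

- In the second row, $g$ is a link of $\xi_{a,i}=\eta_a(i)$, and $f$ lies on its left exactly when $f$ is counted in $Z_a(i)$. By (2), the coefficient in $G$ is $-2z^3\alpha_a\omega(f)\mu_i+O^*(z^2)$. The coefficient in $\Phi$ is $-2\alpha_a\omega(f)\mu_i$.

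- In the third row, $\xi_{a,i}=\eta_{a+1}(i)$. The same computation applies with $Z_{a+1}(i)$, $\alpha_{a+1}$ and the second identity of (2).

In every remaining pair, the same file is always read first. The contribution then depends only on the pass of that file, so the coefficient in $G$ is zero. Such a pair has no term in $\Phi$ either. ∎

**Lemma 8.** *Let $\alpha=\min_a\alpha_a$. If the WALL instance has a solution, then $\min_y\Phi(y)=0$. Otherwise, $\min_y\Phi(y)\ge\alpha$.*

*Proof.* A sum of $\xi$ distinct positive odd numbers is at least $\xi^2$. So each term of $\Phi$ is a nonnegative integer multiplied by a coefficient at least $\alpha$. It suffices to show that $\Phi$ has a zero if and only if there is a solution.

Given a solution, set to 1 the entries of the first $\xi_{a,i}$ link files of each variable. For each lane $a$ and station $i$, also set to 1 the entry of the choice file of $(\eta_a(i-1),\eta_a(i))$. Set all other entries to 0. The second sum of $\Phi$ vanishes. The first vanishes too, because $Z_a(i)$ telescopes to $4N^2i+\mu_i\eta_a(i)$.

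Conversely, suppose that $\Phi(y)=0$. With $Z_a(0)=0$, we get for all $a$ and $i\ge1$
$$
Z_a(i)-Z_a(i-1)=4N^2+\mu_i\eta_a(i)-\mu_{i-1}\eta_a(i-1).
$$
The right-hand side lies strictly between $3N^2$ and $5N^2$, and so does every $\omega(f)$. Hence exactly one choice file of lane $a$ in station $i$ has $y_f=1$. Its pair $(u,v)\in R_{a,i}$ satisfies
$$
\mu_i\,(v-\eta_a(i))=\mu_{i-1}\,(u-\eta_a(i-1)).
$$
One multiplier is 1 and the other is $N$, while both differences are smaller than $N$ in absolute value. Both differences are thus zero, and $(\eta_a(i-1),\eta_a(i))\in R_{a,i}$. ∎

**Theorem 2.** *For every fixed rational $\delta>0$, the unary decision version of $\delta$-LTSP is $\mathrm{NSC}^2$-complete under logarithmic-space many-one reductions. It remains so when $U$ is fixed to 0, or to any other constant.*

*Proof.* Membership is Lemma 4. For hardness, apply the construction to the instance given by Lemma 5, for which $\Lambda=L^{O(1)}$. By Lemmas 6 to 8, the optimal cost is $B+O^*(z^2)$ if the machine accepts. Otherwise, it is at least $B+\alpha z^3-O^*(z^2)$. It remains to make the numbers integral.

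The constants $W_j/z^5$, $\gamma_a$, $X_a$, $Y_a$ and the $\rho_c$ used in (3) are products of $O(k)$ rationals from a finite set that depends only on $\delta$. So they have a common denominator $q^k$, for an integer $q$ that depends only on $\delta$. Take $z=q^k\Lambda^C$ with $C$ a sufficiently large integer constant. All weights are then integers, and $n=O^*(z^5)$.

Round the size of each light file down to a multiple of $z^{-3}$, keeping its left end. There are $O^*(1)$ files, so in any schedule each service time changes by $O^*(z^{-3})$ and the cost by $O^*(z^2)$. Finally, multiply all lengths by $z^3$ and move the origin to the left end. All endpoints are now integers, and $m=3\cdot4^kz^8$.

The threshold $\lfloor z^3B+\alpha z^6/2\rfloor$ separates the two cases with a margin of $\Omega^*(z^6)$. A constant U-turn penalty adds $O^*(z^5)$ to the cost of any schedule, so it does not change the answer.

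All the numbers produced are at most $L^{O(1)}$ and can be written in unary. They are computed by explicit sums over files or pairs of files, whose terms have $O(\log L)$ bits and a common denominator $z^{O(1)}$. The reduction therefore runs in logarithmic space. ∎

### 5.4 Consequences

**Corollary 1.** *Fix a rational $\delta>0$, and let $M$ denote the number of variables of a 3-SAT formula.*

1. *Consider $\delta$-LTSP with $U=0$, and let $L=n+m$. An algorithm running in time $L^{o(\log L)}$ would solve 3-SAT in time $2^{o(M)}$. For $0<\varepsilon\le1$, an algorithm running in time $L^{O(\log^{1-\varepsilon}L)}$ would solve 3-SAT in time $2^{O(M^{1-\varepsilon/2})}$.*
2. *Unless 3-SAT can be solved in time $2^{O(\sqrt M)}$, $\delta$-LTSP has no polynomial algorithm, has no FPTAS, and is not NP-hard.*

*Proof.* Remove repeated clauses and append $2^{\lceil\sqrt M\rceil}$ padding symbols to the formula. An assignment now fits in log-squared space, so the padded problem belongs to $\mathrm{NSC}^2$. By Theorem 2, the formula reduces in time $2^{O(\sqrt M)}$ to an instance with $U=0$ and $n+m\le2^{O(\sqrt M)}$. This gives the first item, and the case $\varepsilon=1$ covers polynomial algorithms.

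On these instances, costs are polynomially bounded multiples of a fixed rational, so an FPTAS would solve them exactly in polynomial time. Finally, if $\delta$-LTSP were NP-hard, Theorem 1 would solve 3-SAT in time $2^{O(\log^2M)}$. ∎

The assumption of the second item is weak. It follows from the Satisfiability Hypothesis of Stearns and Hunt [15], which states that SAT on inputs of length $L$ cannot be solved in time $2^{O(L^r)}$ for any $r<1$. Under that hypothesis, the first item also shows that the exponent $\log n$ in Theorem 1 cannot be lowered to $\log^{1-\varepsilon}n$.

## 6 Conclusion

We have studied linear tape scheduling when reading is slower than seeking by a fixed rational factor. The problem can be solved exactly in quasi-polynomial time, and its unary decision version is $\mathrm{NSC}^2$-complete. Under the assumption of Corollary 1, the polynomial algorithm of [9] and the FPTAS of [8] therefore have no counterpart at any such speed ratio. These are worst-case results, and our algorithm is not designed for production use. Three questions remain.

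**One request per file.** The reduction needs many requests on the same file, as allowed in [6, 7, 9]. We do not know whether the two-speed problem is polynomial when every file is requested once.

**Speeds that tend to each other.** The anchor weights in the reduction fall by a factor of order $\delta^{-4}$ every two passes when $\delta$ is small. The construction thus weakens if $\delta$ tends to 0 as $n$ grows, whereas the bound of Theorem 1 does not improve. It is open whether $\delta\le n^{-\varepsilon}$ allows a polynomial algorithm for every $\varepsilon>0$.

**Long tapes.** Theorem 1 allows positions written in binary, but Lemma 4 does not. The binary version is $\mathrm{NSC}^2$-hard and quasi-polynomial, and its exact class remains to be identified.
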